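# An Inverse Theorem for Embedded Ridge Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantities of interest (qois) of a simulation are often weighted sums of a computed field. One can fit a ridge function to each qoi directly, or fit ridge functions to the nodes of the field and sum them. The second, *embedded*, approach has so far been justified by assuming that the field is localised. We prove that, for Gaussian inputs, the success of the direct approach already forces an embedded structure. Suppose that every qoi with unit weight vector is within $\varepsilon$ of a ridge function with $r$ directions, which may depend arbitrarily on the qoi. Then a single embedded ridge approximation with $O_\eta(r)$ directions per node reproduces all these qois to within $(1+\eta)\varepsilon$. It is nonlinear only on a shared subspace, and depends on the remaining inputs through $O_\eta(r)$ linear forms per node. The constants do not depend on the numbers of inputs and nodes, and the field need only be square integrable. The same structure follows, in mean square, if just a small fraction of randomly weighted qois have ridge approximations. We deduce an error bound for ridge compression, and show that for lognormal diffusion this structure doubles the known truncation rate.

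## 1. Introduction

A discretised partial differential equation maps inputs $x\in\mathbb R^d$, such as shape or material parameters, to a field $f(x)=(f_1(x),\dots,f_N(x))^T$ on $N$ nodes. Forces, fluxes and averaged displacements are read from this field as weighted sums
$$h_\omega(x)=\omega^Tf(x).$$
When $d$ is large, a common surrogate for such a qoi is a *ridge function* $g(W^Tx)$, where $W\in\mathbb R^{d\times r}$ and $r\ll d$ [2]. The best error that this surrogate can achieve is
$$e_r(h)=\inf_{W,\,g}\Big(\mathbb E\big[(h(x)-g(W^Tx))^2\big]\Big)^{1/2},\tag{1}$$
where the profile $g$ is any measurable function. Active subspaces [3] and variable projection [4] are two ways to look for $W$.

Wong, Seshadri, Parks and Girolami [1] proposed to reverse the order of summation and approximation. Their *embedded ridge approximation* gives each node its own ridge function, $f_i(x)\approx g_i(W_i^Tx)$, and assembles qois from these. They support three claims by physical arguments and experiments:

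1. Nodes usually need fewer directions than qois.
2. One embedded approximation can serve all the qois of a field.
3. Neighbouring nodes have similar directions, so that most directions need not be stored.

Their theorems bound the effect of errors in the nodal directions, taking the nodal ridge structure as given.

Must that structure exist? Suppose we know only that the qois of a field have good ridge approximations. Sums of ridge functions generally need more directions, and best ridge subspaces can depend discontinuously on $\omega$. There is thus no evident way to merge the separate approximations into one approximation of the field.

Earlier work on several outputs seeks a common reduction of the inputs. Zahm et al. [5] bound the error of a shared subspace using a vector gradient covariance matrix; see also the survey [6]. Ji et al. [7] combine the subspaces of individual outputs, and Pasco and Nouy [8] construct common nonlinear features. A shared subspace cannot answer our question. For $f(x)=x$, every qoi is exactly a ridge function of one variable, but any proper subspace misses some qoi entirely.

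In this paper we show that, for Gaussian inputs, linear dependence of this kind is the only obstruction. If the qois are close to ridge functions with $r$ directions, then
$$f_i(x)\approx F_i(U^Tx)+\sum_{j=1}^m\varphi_j(U^Tx)\,a_{ij}^Tx,\tag{2}$$
with almost no loss of accuracy. Here $U$ has $O(r)$ columns, $m=O(r)$, and $U$ and the $\varphi_j$ are common to all nodes. Related forms are used in statistics as varying-coefficient models [9], where they are a modelling assumption. From (2) we obtain a precise version of each of the three claims, up to a constant factor in the number of directions, without assuming localisation.

The closest mathematical precedents concern matrices. Flanders [10] showed that a linear space of real matrices of rank at most $r$ has a common zero block, obtained by deleting $r$ rows and $r$ columns in suitable bases. The noncommutative Khintchine inequalities and the Maurey-type factorisation of Pisier and Ricard [11] give analytic row and column decompositions in Schatten quasi-norms. Our fixed-point equation is modelled on operator scaling [12] and on the equation for operator-valued semicircular elements [13], which is used to compute ranks in [14]. We claim no novelty for the matrix part of the argument.

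A statement about matrices does not yield (2), however. The error (1) can be smaller than the singular value tail of the gradient by an unbounded factor, and a square-integrable field need not have a gradient. We therefore scale a standard Gaussian splitting of the inputs [15], normalised so that the polynomial degree never enters the estimates. We then control the nonlinear terms by an inequality for Gaussian tensors with three indices, in the spirit of monogamy of entanglement [16].

Section 2 states the inverse theorems, and Section 3 applies them to ridge compression. Section 4 gives examples. The main proofs are in the appendices.

*Notation.* Throughout, $x\sim\mathcal N(0,I_d)$; other Gaussian laws reduce to this by an affine change of variables. We write $\|\cdot\|$ for the norm of $L^2$ and for the Euclidean norm of a tensor, and $|\cdot|$ for that of a vector. The orthonormal Hermite polynomials are $H_\nu$. The symbol $\mathbb E_R$ denotes expectation over weights $\omega\sim\mathcal N(0,R)$, and $\preceq$ is the semidefinite order.

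## 2. From direct to embedded ridge approximation

We assume only that $f_1,\dots,f_N\in L^2$. The approximations in (2) belong to the following spaces.

**Definition 2.1 (Partially linear ridge space).** Let $U\in\mathbb R^{d\times k}$ have orthonormal columns, and let $\varphi_1(U^Tx),\dots,\varphi_m(U^Tx)$ be orthonormal in $L^2$. The associated *partially linear ridge space* is
$$\mathcal V=\Big\{F(U^Tx)+\sum_{j=1}^m\varphi_j(U^Tx)\,a_j^Tx\ :\ F(U^Tx)\in L^2,\ U^Ta_j=0\Big\}.$$
Its *size* is $k+m$.

Every member of $\mathcal V$ is a ridge function with at most $k+m$ directions, namely the columns of $U$ and the vectors $a_j$. Its squared norm is $\|F\|^2+\sum_j|a_j|^2$, so $\mathcal V$ is a closed linear subspace of $L^2$. The orthogonal projection $\Pi h$ onto $\mathcal V$ has parameters
$$F(U^Tx)=\mathbb E[h\mid U^Tx],\qquad a_j=\mathbb E\big[h(x)\,\varphi_j(U^Tx)\,(I-UU^T)x\big].\tag{3}$$

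The field $\Pi f=(\Pi f_1,\dots,\Pi f_N)^T$ is an embedded ridge function in the sense of [1]. Moreover, $\omega^T\Pi f=\Pi h_\omega$. Summing over the nodes therefore leaves the number of directions at most $k+m$.

### 2.1 The inverse theorem

We describe a family of qois by a set of covariance matrices for the weights. This treats worst-case and average errors together. For a single matrix $R$,
$$\mathbb E_R\|h_\omega-\Pi h_\omega\|^2=\mathbb E\big[(f-\Pi f)^TR\,(f-\Pi f)\big],$$
which is the weighted field error used in [5].

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $\mathcal R$ be a nonempty compact convex set of positive semidefinite $N\times N$ matrices. Let $r\ge1$, $\varepsilon>0$ and $0<\eta\le1$. If*
$$\mathbb E_R\,e_r(h_\omega)^2\le\varepsilon^2\qquad\text{for all }R\in\mathcal R,$$
*then there is a partially linear ridge space of size at most $C\eta^{-5}r$ such that*
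$$\mathbb E_R\|h_\omega-\Pi h_\omega\|^2\le(1+\eta)^2\varepsilon^2\qquad\text{for all }R\in\mathcal R.$$

*Proof.* See Appendix A. ∎

**Corollary 2.1.** *Each of the following holds with a partially linear ridge space of size at most $C\eta^{-5}r$.*

*(a) If $e_r(h_\omega)\le\varepsilon|\omega|$ for every $\omega$, then*
$$\|h_\omega-\omega^T\Pi f\|\le(1+\eta)\,\varepsilon|\omega|\qquad\text{for every }\omega.$$

*(b) Let $\alpha_i\ge0$ be quadrature weights and $R=\operatorname{diag}(\alpha_i)$. If $\mathbb E_R\,e_r(h_\omega)^2\le\varepsilon^2$, then*
$$\sum_i\alpha_i\|f_i-\Pi f_i\|^2\le(1+\eta)^2\varepsilon^2.$$

*Proof.* For (a), take $\mathcal R=\{R\succeq0:\operatorname{tr}R\le1\}$. The hypothesis of Theorem 2.1 holds because $\mathbb E_R|\omega|^2\le1$. Apply its conclusion to $R=\omega_0\omega_0^T$ for each unit vector $\omega_0$. For (b), take $\mathcal R=\{R\}$. ∎

A change of basis extends (a) to any Euclidean norm on the weights, for example a discrete Sobolev norm. Part (b) says that the nodes are, on average and up to the factor $C\eta^{-5}$ in dimension, as easy to approximate as a qoi with white-noise weights.

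The description is two-sided. Define the best direct and embedded errors by
$$E_r=\sup_{|\omega|\le1}e_r(h_\omega),\qquad E_r^{\rm emb}=\inf_{\operatorname{size}\mathcal V\le r}\ \sup_{|\omega|\le1}\|h_\omega-\Pi h_\omega\|.$$
Since $\mathcal V$ consists of ridge functions, we have
$$E_r\le E^{\rm emb}_r,\qquad E^{\rm emb}_{C\eta^{-5}r}\le(1+\eta)E_r.\tag{4}$$
In particular, the two sequences have the same algebraic rate of decay. Optimising a subspace separately for each qoi gives no better rate than applying one linear projection to the field.

### 2.2 A small fraction of the qois suffices

For a single covariance matrix, the hypothesis can be weakened considerably.

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. Let $\omega\sim\mathcal N(0,R)$, $r\ge1$, $\varepsilon>0$ and $0<p\le1$. If*
$$\mathbb P\big(e_r(h_\omega)\le\varepsilon\big)\ge p,$$
*then there is a partially linear ridge space of size at most $Cp^{-17}r$ such that*
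$$\big(\mathbb E_R\|h_\omega-\Pi h_\omega\|^2\big)^{1/2}\le 8\varepsilon/p.$$

*Proof.* See Appendix B. ∎

Thus, if a field is far from the form (2), a randomly weighted qoi is unlikely to have a good ridge approximation. A successful direct fit to one such qoi is evidence about the whole field.

## 3. Consequences for ridge compression

Ridge compression [1] discards the directions at some nodes and recovers them from neighbouring nodes. The recovery algorithm in [1] treats $r=1$, and presumes that neighbouring directions are close. For best nodal subspaces, spatial smoothness does not ensure this. The best direction for $sH_2(x_1)+(1-s)H_2(x_2)$, for example, jumps at $s=1/2$.

The parameters (3) cannot behave in this way, because they depend linearly on the nodal values. Write $\theta_i=(F_i,a_{i1},\dots,a_{im})$ for the parameters of $\Pi f_i$, and set $\|\theta_i\|^2=\|F_i\|^2+\sum_j|a_{ij}|^2$.

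**Proposition 3.1.** *Suppose that node $i$ can be interpolated from a set $S$ of stored nodes, with $\|f_i-\sum_{l\in S}c_lf_l\|\le\delta$. Let $\widetilde f_i\in\mathcal V$ be the ridge function with parameters $\widetilde\theta_i=\sum_{l\in S}c_l\theta_l$. Then*
$$\|\theta_i-\widetilde\theta_i\|\le\delta,\qquad\|f_i-\widetilde f_i\|^2\le\|f_i-\Pi f_i\|^2+\delta^2.$$

*Proof.* The parametrisation of $\mathcal V$ is a linear isometry, so
$$\|\theta_i-\widetilde\theta_i\|=\|\Pi f_i-\widetilde f_i\|=\Big\|\Pi\Big(f_i-\sum_lc_lf_l\Big)\Big\|\le\delta.$$
The second inequality follows because $f_i-\Pi f_i$ is orthogonal to $\mathcal V$. ∎

Any linear interpolation rule that is accurate for the field therefore recovers both the profiles and the unnormalised directions. This holds for any number of directions, with no alignment of signs or bases and no neglected higher-order terms.

## 4. Examples

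### 4.1 Analytical examples

**The linear terms are necessary.** Let $r\ge2$, and let the components of $f$ be $H_j(x_1)x_a$ for $0\le j\le r-2$ and $2\le a\le d$. Every qoi is exactly a ridge function with $r$ directions.

Take any $\mathcal V$ with $k\le d-2$ and $m\le r-2$. Choose a unit vector $b$ with $b_1=0$ and $U^Tb=0$. Choose a polynomial $\pi(x_1)$ of unit norm and degree at most $r-2$ that is orthogonal to all $\varphi_j(U^Tx)$. Then $\pi(x_1)\,b^Tx$ is a qoi with unit weight vector and unit norm, and it is orthogonal to $\mathcal V$. Thus $r-1$ linear terms can be required unless the shared subspace is nearly all of $\mathbb R^d$.

**The error factors are sharp.** Take $N=1$ and $f=d^{-1/2}\sum_aH_2(x_a)$. Then $e_k(f)^2=1-k/d$ for $k\le d$. Letting $d\to\infty$ shows that the factor $1+\eta$ in Theorem 2.1 cannot be replaced by a number below one, for any size bound independent of $d$. Since $\mathbb P(|\omega|\le\varepsilon)$ is of order $\varepsilon$ for small $\varepsilon$, the same example shows that the order $\varepsilon/p$ in Theorem 2.2 is optimal.

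**The Euclidean ball is a threshold.** For $2\le q<\infty$, Corollary 2.1(a) holds with $|\omega|$ replaced by the $\ell^q$ norm $|\omega|_q$, at the cost of a factor $\sqrt{q-1}$ in the error. To see this, use
$$\mathcal R=\Big\{R\succeq0:\sum_iR_{ii}^{q/2}\le1\Big\}.$$
On this set the Gaussian moment bound gives $\mathbb E_R|\omega|_q^2\le q-1$.

For $1\le q<2$, no such statement holds. Take the fully localised field $f_i=H_2(x_i)$ with $N=d$. Keeping the $r$ largest weights gives $e_r(h_\omega)\le r^{1/2-1/q}|\omega|_q$. On the other hand, every $U$ has a row $i$ of squared norm at most $k/d$. The part of $f_i$ of Hermite degree two in $(I-UU^T)x$ then has norm at least $1-k/d$, and is orthogonal to $\mathcal V$. Let $d\to\infty$ and then $r\to\infty$. This example also shows that nodes can be far simpler than typical qois, as [1] anticipates.

### 4.2 Diffusion with a lognormal coefficient

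Let $D$ be a bounded Lipschitz domain, and let $u(x)\in H^1_0(D)$ solve
$$-\nabla\cdot(a\nabla u)=f_0,\qquad a=\exp\Big(\sum_{j\ge1}x_j\psi_j\Big),$$
with $f_0\in H^{-1}(D)$ and $\psi_j\in L^\infty(D)$. Definition 2.1 extends to countably many Gaussian inputs by taking $a_j\in\ell^2$. Assume that, for some positive numbers $\rho_j$ and some $0<q<\infty$,
$$\Big\|\sum_j\rho_j|\psi_j|\Big\|_{L^\infty(D)}<\infty,\qquad\sum_j\rho_j^{-q}<\infty.\tag{5}$$
The estimates of Bachmayr, Cohen, DeVore and Migliorati [17] give error $O(k^{-1/q})$ on retaining $k$ Hermite terms, or $k$ inputs. Adding $k$ linear terms to the $k$ retained inputs doubles the exponent.

**Proposition 4.1.** *Under (5), for every $k\ge1$ there is a partially linear ridge space of size $2k$ such that*
$$\big(\mathbb E\|u-\Pi u\|_{H_0^1(D)}^2\big)^{1/2}\le C'k^{-2/q},$$
*where $C'$ does not depend on $k$.*

*Proof.* See Appendix C. ∎

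Every bounded linear functional of $u$ therefore has ridge error $O(r^{-2/q})$. This rate counts directions, and not the cost of representing the profiles.

## 5. Conclusions

For Gaussian inputs, the qois of a field admit ridge approximations exactly when the field is close to the embedded form (2), in the quantitative sense of (4). The embedded approach thus matches the approximation power of the direct approach up to a constant factor in dimension, whether or not the field is localised.

The theorems concern existence. Their absolute constants are large, and they do not bound the number of simulations needed to find $U$ and the $\varphi_j$. The proof uses Gaussian inputs in an essential way, and we leave the case of uniform inputs on a cube open.

## Appendix A. Proof of Theorem 2.1

We replace the unknown spaces $\operatorname{ran}U$ and $\operatorname{span}\{\varphi_j\}$ by two positive contractions $K$ and $L$, which define a relaxed error. A fixed point spreads this error thinly over all input directions. An error spread in this way cannot be reduced appreciably by $r$ directions, even if they are chosen after seeing $\omega$. It is therefore not much larger than $\varepsilon$. Rounding $K$ and $L$ then gives $\mathcal V$.

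Fix $0<t\le1/10$. All spaces in Sections A.1–A.4 are finite-dimensional.

### A.1 Two estimates for Gaussian tensors

For a random tensor $T$ and a set $I$ of its slots, put $\Sigma_I(T)=\mathbb E[T_IT_I^T]$. Here $T_I$ is $T$ written as a matrix whose rows are indexed by the slots in $I$. We use the following elementary facts.

- The trace of $\Sigma_I(T)$ is $\mathbb E\|T\|^2$.
- Partial traces remove slots, for example $\Sigma_2=\operatorname{tr}_3\Sigma_{23}$, and they preserve $\preceq$.
- Applying an operator $Q$ to the slots in $I$ changes $\Sigma_I$ to $Q\Sigma_IQ^T$.
- Applying a contraction to the slots outside $I$ can only decrease $\Sigma_I$.

Suprema over $P$ run over orthogonal projections of rank at most $r$.

**Lemma A.1.** *If $S$ is a centred Gaussian matrix with $\mathbb E SS^T\preceq\beta I$ and $\mathbb ES^TS\preceq\beta I$, then*
$$\mathbb E\sup_P\|PS\|^2\le\big(3r\beta\,\mathbb E\|S\|^2\big)^{1/2}.$$

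*Proof.* Write $S=\sum_i\gamma_iS_i$ with independent standard Gaussians $\gamma_i$. Then
$$\mathbb E\|SS^T\|^2=\Big\|\sum_iS_iS_i^T\Big\|^2+\Big\|\sum_iS_i^TS_i\Big\|^2+\sum_{i,j}\operatorname{tr}(S_iS_j^TS_iS_j^T).$$
The last term is at most $\sum_{i,j}\|S_iS_j^T\|^2$, which equals the second. Each of the first two terms is at most $\beta\,\mathbb E\|S\|^2$. Now use $\|PS\|^2=\operatorname{tr}(PSS^T)\le\sqrt r\,\|SS^T\|$ and Jensen's inequality. ∎

In the next lemma nothing is assumed about the third slot.

**Lemma A.2.** *Let $T$ be a centred Gaussian tensor in $\mathbb R^d\otimes\mathbb R^d\otimes\mathcal E$, where $\mathcal E$ is a Euclidean space. Suppose that $\Sigma_1(T)\preceq\lambda I$, $\Sigma_2(T)\preceq\lambda I$ and $\mathbb E\|T\|^2\le\Delta$, with $\lambda>0$. Then*
$$\mathbb E\sup_P\|(P\otimes P\otimes I)T\|^2\le3t^2\Delta+6\,(3r\lambda\Delta/t)^{1/2}.$$

*Proof.* Put $\beta=\lambda/t$. Let $Q$ be the spectral projection of $\Sigma_{23}(T)$ for eigenvalues above $\beta$, acting on slots 2 and 3. Then $\Sigma_1(QT)\preceq\lambda I$. Since $Q$ commutes with $\Sigma_{23}(T)$, we also have $\Sigma_{23}(QT)\preceq\Sigma_{23}(T)$, and hence $\Sigma_2(QT)\preceq\lambda I$.

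Let $Q'$ be the spectral projection of $\Sigma_{13}(QT)$ for eigenvalues above $\beta$, acting on slots 1 and 3. Decompose
$$T=S+S'+Q'QT,\qquad S=(I-Q)T,\qquad S'=(I-Q')QT.$$
By construction,
$$\Sigma_1(S)\preceq\lambda I,\quad\Sigma_{23}(S)\preceq\beta I,\qquad\Sigma_2(S')\preceq\lambda I,\quad\Sigma_{13}(S')\preceq\beta I.$$
Lemma A.1 therefore applies to $S$ with slot 1 as row index, and to $S'$ with slot 2 as row index.

We next show that $Q'Q$ has operator norm at most $t$. Choose orthonormal bases $(\Phi_i)$ and $(\Psi_j)$ for the ranges of $Q$ and $Q'$ in $\mathbb R^d\otimes\mathcal E$, and regard their elements as matrices with $d$ rows. We have $\beta Q\preceq\Sigma_{23}(T)$ and $\beta Q'\preceq\Sigma_{13}(QT)$. Taking partial traces over slot 3 gives
$$\sum_i\Phi_i\Phi_i^T\preceq tI,\qquad\sum_j\Psi_j\Psi_j^T\preceq tI.$$
Three-slot tensors $Z$ and $Z'$ fixed by $Q$ and $Q'$, respectively, have the form
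$$Z_{abc}=\sum_iv_i(a)\Phi_i(b,c),\qquad Z'_{abc}=\sum_jw_j(b)\Psi_j(a,c),$$
with $\|Z\|^2=\sum_i|v_i|^2$ and $\|Z'\|^2=\sum_j|w_j|^2$. By the Cauchy–Schwarz inequality,
$$|\langle Z,Z'\rangle|=\Big|\sum_{i,j}\langle\Phi_i^Tw_j,\Psi_j^Tv_i\rangle\Big|\le\Big(\sum_{i,j}|\Phi_i^Tw_j|^2\Big)^{1/2}\Big(\sum_{i,j}|\Psi_j^Tv_i|^2\Big)^{1/2}\le t\|Z\|\|Z'\|.$$
This proves the operator norm bound.

Consequently,
$$\|(P\otimes P\otimes I)T\|^2\le3\|(P\otimes I\otimes I)S\|^2+3\|(I\otimes P\otimes I)S'\|^2+3t^2\|T\|^2.$$
Take suprema and expectations, and apply Lemma A.1, noting that $\|S\|,\|S'\|\le\|T\|$. ∎

### A.2 A relaxed error

Fix $n\ge1$, and let $y,z$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $\mathcal P$ be the space of polynomials of degree at most $n$ in $(y,z)$, with the $L^2$ inner product. Decompose it orthogonally as $\bigoplus_j\mathcal P_j$, where $\mathcal P_j$ is spanned by the products $H_\mu(y)H_\nu(z)$ in $\mathcal P$ with $|\nu|=j$. Write $[\pi]_j$ for the component of $\pi$ in $\mathcal P_j$. Differentiation in $z$ maps $\mathcal P_j$ into $\mathcal P_{j-1}$, and
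$$\|\nabla_z\pi\|^2=j\|\pi\|^2\qquad(\pi\in\mathcal P_j).\tag{6}$$

Let $0\preceq K\preceq I$ act on $\mathbb R^d$, and let $0\preceq L\preceq I$ act on $\mathcal P_0$. For a polynomial $h(x)$ of degree at most $n$, set
$$h^K(y,z)=h\big((I-K)^{1/2}y+K^{1/2}z\big).$$
The argument of $h$ is a standard Gaussian vector, so $\|h^K\|=\|h\|$. Define
$$A(h)=\nabla_z[h^K]_1\in\mathbb R^d\otimes\mathcal P_0,\qquad B(h)=(I\otimes L^{1/2})A(h),$$
$$T(h)=\sum_{j\ge2}\frac{\nabla_z^2[h^K]_j}{\sqrt{j(j-1)}}\in\mathbb R^d\otimes\mathbb R^d\otimes\mathcal P.$$
The *relaxed error* is the quadratic form
$$X(h)=\|B(h)\|^2+\|T(h)\|^2.$$
By (6) and orthogonality,
$$\|A(h)\|=\|[h^K]_1\|,\qquad\|T(h)\|^2=\sum_{j\ge2}\|[h^K]_j\|^2,\qquad X(h)\le\|h\|^2.\tag{7}$$

### A.3 Rounding

**Lemma A.3.** *For any $K$ and $L$ as above, there is a partially linear ridge space of size at most $t^{-2}\operatorname{tr}(I-K)+t^{-1}\operatorname{tr}(I-L)$ such that*
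$$(1-3t)\,\|h-\Pi h\|^2\le X(h)$$
*for every polynomial $h$ of degree at most $n$.*

*Proof.* Work in an eigenbasis of $K$, with eigenvalues $\kappa_a$. Call coordinate $a$ *active* if $\kappa_a<1-t^2$, and let $U$ select the active coordinates. There are at most $t^{-2}\operatorname{tr}(I-K)$ of them.

On polynomials $G$ of degree at most $n$ in the active variables, define
$$JG=[G^K]_0\in\mathcal P_0,\qquad M=I-J^T(I-L)J.$$
Since $J$ is a contraction, $0\preceq M\preceq I$ and $\operatorname{tr}(I-M)\le\operatorname{tr}(I-L)$. Take the $\varphi_j$ to be an orthonormal basis for the spectral subspace of $M$ with eigenvalues below $1-t$, and call this subspace $\mathcal F$. Its dimension is at most $t^{-1}\operatorname{tr}(I-L)$. This defines $\mathcal V$.

Decompose $h$ according to its Hermite degree in the inactive variables:
$$h=h_0+\sum_ax_aG_a+h_2.$$
Here and below, sums over $a$ run over inactive coordinates. The functions $h_0$ and $G_a$ depend only on the active variables, and $h_2$ collects the terms of inactive degree at least two. Then
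$$\|h-\Pi h\|^2=\sum_a\operatorname{dist}(G_a,\mathcal F)^2+\|h_2\|^2.\tag{8}$$

The addition formula for univariate Hermite polynomials reads
$$H_l\big(\sqrt{1-\kappa}\,y+\sqrt\kappa\,z\big)=\sum_{i=0}^l\Big[\tbinom li\kappa^i(1-\kappa)^{l-i}\Big]^{1/2}H_{l-i}(y)H_i(z).$$
Thus the functions $H_\nu^K$, for distinct $\nu$, involve disjoint sets of Hermite products in $(y,z)$. For $h=\sum_\nu c_\nu H_\nu$ it follows that
$$\|[h^K]_j\|^2=\sum_\nu c_\nu^2\,\mathbb P(Z_\nu=j),\tag{9}$$
where $Z_\nu$ is a sum of independent $\operatorname{Binomial}(\nu_b,\kappa_b)$ variables, $1\le b\le d$.

If $\nu$ has inactive degree at least two, then $\mathbb P(Z_\nu\ge2)\ge(1-t^2)^2\ge1-2t^2$. If $H_\nu=x_aH_\mu$, with $a$ inactive and $\mu$ supported on active coordinates, then $\mathbb P(Z_\nu\ge2)\ge\kappa_a\mathbb P(Z_\mu\ge1)$. By (7) and (9),
$$\|T(h)\|^2\ge(1-2t^2)\|h_2\|^2+\sum_a\kappa_a\big(\|G_a\|^2-\|JG_a\|^2\big).\tag{10}$$

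For inactive $a$, row $a$ of $A(h)$ equals $\sqrt{\kappa_a}\,JG_a+\xi_a$, where $\xi_a$ is row $a$ of $A(h_2)$. By (7) and (9), $\sum_a\|\xi_a\|^2\le2t^2\|h_2\|^2$. The inequality $\|v+w\|^2\ge(1-t)\|v\|^2-(t^{-1}-1)\|w\|^2$ now gives
$$\|B(h)\|^2\ge(1-t)\sum_a\kappa_a\|L^{1/2}JG_a\|^2-(2t-2t^2)\|h_2\|^2.\tag{11}$$
Adding (10) and (11), we obtain
$$X(h)\ge(1-t)\sum_a\kappa_a\langle G_a,MG_a\rangle+(1-2t)\|h_2\|^2.$$
Finally, $\kappa_a\ge1-t$ and $\langle G,MG\rangle\ge(1-t)\operatorname{dist}(G,\mathcal F)^2$. Since $(1-t)^3\ge1-3t$, comparison with (8) proves the lemma. ∎

### A.4 The fixed point

**Lemma A.4.** *Suppose that the $f_i$ are polynomials of degree at most $n$, and let $\lambda>0$. There exist $K$, $L$ and $R\in\mathcal R$ such that, with $\Delta=\mathbb E_RX(h_\omega)$:*

*(i) $\mathbb E_{R'}X(h_\omega)\le\Delta$ for every $R'\in\mathcal R$;*

*(ii) $\operatorname{tr}(I-L)\le\operatorname{tr}(I-K)=\Delta/\lambda$;*

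*(iii) $X(h_\omega)\le e_r(h_\omega)^2+Y_\omega$ for every $\omega$, where $Y_\omega\ge0$ and*
$$\mathbb E_RY_\omega\le2t\Delta+37r\lambda/t^2.$$

*Proof.* The chain rule gives $\nabla_zh^K=K^{1/2}(\nabla h)^K$. Hence
$$B(h)=(K^{1/2}\otimes I)B^\circ(h),\qquad T(h)=(K^{1/2}\otimes I\otimes I)T^\circ(h),$$
where
$$B^\circ_a(h)=L^{1/2}[(\partial_ah)^K]_0,\qquad T^\circ_{ab}(h)=\sum_{j\ge2}\frac{\partial_{z_b}[(\partial_ah)^K]_{j-1}}{\sqrt{j(j-1)}}.$$
From now on all these tensors are evaluated at $h_\omega$, with $\omega\sim\mathcal N(0,R)$. They are linear in $\omega$, and hence centred Gaussian. The matrices
$$D_1=\Sigma_1(B^\circ)+\Sigma_1(T^\circ),\qquad D_2=\Sigma_2(A)$$
are positive semidefinite. They depend continuously on $(K,L,R)$, including at singular $K$ and $L$.

Consider the set-valued map
$$(K,L,R)\ \longmapsto\ \{\lambda(\lambda I+D_1)^{-1}\}\times\{\lambda(\lambda I+D_2)^{-1}\}\times\operatorname*{argmax}_{R'\in\mathcal R}\mathbb E_{R'}X(h_\omega).$$
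It maps the compact convex set of admissible triples into itself. The function being maximised is jointly continuous and is linear in $R'$. The map therefore has closed graph and nonempty convex values. Kakutani's theorem [18] states that such a map has a fixed point, and we choose one. This gives (i).

At the fixed point,
$$\Sigma_1(B)+\Sigma_1(T)=K^{1/2}D_1K^{1/2}=\lambda(I-K),\qquad\Sigma_2(B)=L^{1/2}D_2L^{1/2}=\lambda(I-L).\tag{12}$$
Taking traces gives (ii).

For (iii), fix $\omega$ and $W\in\mathbb R^{d\times r}$. The best approximation of $h_\omega$ with these directions is $g=\mathbb E[h_\omega\mid W^Tx]$, a polynomial of degree at most $n$. Let $P$ project onto $\operatorname{ran}(K^{1/2}W)$. Then $g^K$ depends on $z$ only through $Pz$. Its $z$-derivatives along $\ker P$ vanish, and so do those of each $[g^K]_j$. Thus $(B(g),T(g))$ lies in the range of the orthogonal projection
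$$(P\otimes I)\oplus(P\otimes P\otimes I).$$
By (7), the pair $(B(h_\omega),T(h_\omega))$ is within $\|h_\omega-g\|$ of that range. Pythagoras' theorem, followed by an infimum over $W$, gives $X(h_\omega)\le e_r(h_\omega)^2+Y_\omega$ with
$$Y_\omega=\sup_P\|(P\otimes I)B(h_\omega)\|^2+\sup_P\|(P\otimes P\otimes I)T(h_\omega)\|^2.$$

By (12), the matrices $\Sigma_1(B)$, $\Sigma_2(B)$ and $\Sigma_1(T)$ are at most $\lambda I$. So is $\Sigma_2(T)$, because $T$ is symmetric in its first two slots. Lemmas A.1 and A.2 yield
$$\mathbb E_RY_\omega\le3t^2\Delta+7(3r\lambda\Delta/t)^{1/2}\le3t^2\Delta+t\Delta+\frac{147\,r\lambda}{4t^2}.$$
This implies (iii). ∎

### A.5 Completion of the proof

Let $\tau_n$ be truncation of the Hermite expansion at total degree $n$. It commutes with $\mathbb E[\,\cdot\mid W^Tx]$, since both operators are diagonal in a Hermite basis adapted to $\operatorname{ran}W$. Hence $e_r(\tau_nh)\le e_r(h)$ for every $h$. As $\mathcal R$ is bounded, we can choose $n$ so that
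$$\sup_{R\in\mathcal R}\mathbb E_R\|h_\omega-\tau_nh_\omega\|^2\le t^2\varepsilon^2.$$

Apply Lemma A.4 to $\tau_nf$ with $\lambda=t^3\varepsilon^2/(37r)$, and write $X_\omega=X(\tau_nh_\omega)$. Then
$$X_\omega\le e_r(h_\omega)^2+Y_\omega,\qquad\mathbb E_RX_\omega=\Delta,\qquad\mathbb E_RY_\omega\le2t\Delta+t\varepsilon^2.\tag{13}$$
Let $\mathcal V$ be given by Lemma A.3. Parts (i) and (ii) of Lemma A.4 and the triangle inequality give
$$\operatorname{size}\mathcal V\le\frac{74\,r\Delta}{t^5\varepsilon^2},\qquad\sup_{R'\in\mathcal R}\big(\mathbb E_{R'}\|h_\omega-\Pi h_\omega\|^2\big)^{1/2}\le\Big(\frac{\Delta}{1-3t}\Big)^{1/2}+t\varepsilon.\tag{14}$$
We have not yet used any hypothesis on $e_r$, and the constants in (13) and (14) do not depend on $n$.

Under the hypothesis of Theorem 2.1, taking expectations in (13) gives
$$\Delta\le\frac{1+t}{1-2t}\,\varepsilon^2.$$
Since $t\le1/10$, the size in (14) is at most $102\,t^{-5}r$. Also,
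$$\frac{1+t}{(1-2t)(1-3t)}\le\frac{1+t}{1-5t}\le1+12t,$$
so the error in (14) is at most $(1+7t)\varepsilon$. Taking $t=\eta/10$ completes the proof. ∎

## Appendix B. Proof of Theorem 2.2

Set $s=p^2/25$ and $t=ps/12$, and use (13) and (14) with $\mathcal R=\{R\}$. We claim that $\Delta\le51\varepsilon^2/p^2$. We may assume that $\Delta>0$.

The variable $X_\omega$ is a nonnegative quadratic form in a centred Gaussian vector. It therefore has the law of $\sum_i\sigma_i\gamma_i^2$, with independent standard Gaussians $\gamma_i$, $\sigma_i\ge0$ and $\sum_i\sigma_i=\Delta$. For $v>0$,
$$\mathbb E\,e^{-vX_\omega}=\prod_i(1+2v\sigma_i)^{-1/2}\le(1+2v\Delta)^{-1/2}.$$
Taking $v=1/(2s\Delta)$ and applying Markov's inequality gives
$$\mathbb P(X_\omega\le s\Delta)\le\sqrt{es}\le p/3.$$
Markov's inequality also gives
$$\mathbb P\big(Y_\omega>3(2t\Delta+t\varepsilon^2)/p\big)\le p/3.$$

Some $\omega$ with $e_r(h_\omega)\le\varepsilon$ lies outside both events. For this $\omega$, (13) gives
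$$s\Delta\le\varepsilon^2+\frac s2\Delta+\frac s4\varepsilon^2,$$
which proves the claim. Substituting it into (14), with $t=p^3/300$, gives size at most $Cp^{-17}r$ and error at most $8\varepsilon/p$. ∎

## Appendix C. Proof of Proposition 4.1

Write $u=\sum_\nu u_\nu H_\nu$, and fix an integer $\ell\ge2$ with $\ell>2/q$. We use the following result of [17, Sections 3–5]. Under (5), after all $\rho_j$ are multiplied by a sufficiently small positive constant, the weights
$$b_\nu=\prod_j\sum_{l=0}^{\ell}\binom{\nu_j}{l}\rho_j^{2l}$$
satisfy
$$\sum_\nu b_\nu\|u_\nu\|_{H^1_0(D)}^2<\infty,\qquad\sum_\nu b_\nu^{-q/2}<\infty.\tag{15}$$

Below, $c$ denotes positive constants independent of $k$. Reorder the inputs so that $\rho_j$ is nondecreasing. Then $\rho_j\ge ck^{1/q}$ for $j\ge k$. Let $U$ select the first $k$ inputs. Among the multi-indices supported on these inputs, let $\Lambda$ consist of $k$ with the smallest weights. By (15), every other such multi-index $\mu$ has $b_\mu\ge ck^{2/q}$. Take the functions $\varphi_j$ to be the $H_\mu$ with $\mu\in\Lambda$.

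The projection $\Pi$ discards only two kinds of Hermite term.

- If $\nu$ has degree at least two in the inputs $j>k$, then $b_\nu\ge\rho_k^4\ge ck^{4/q}$. This uses $\ell\ge2$ and the fact that every factor of $b_\nu$ is at least one.
- If $H_\nu=x_jH_\mu$, with $j>k$ and $\mu\notin\Lambda$ supported on the first $k$ inputs, then $b_\nu=(1+\rho_j^2)b_\mu\ge ck^{4/q}$.

Parseval's identity and (15) now give $\mathbb E\|u-\Pi u\|_{H_0^1(D)}^2=O(k^{-4/q})$. ∎

## References

[1] C. Y. Wong, P. Seshadri, G. T. Parks, M. Girolami, Embedded ridge approximations, Comput. Methods Appl. Mech. Engrg. 372 (2020) 113383. arXiv:1907.07037.

[2] A. Pinkus, Ridge Functions, Cambridge University Press, 2015.

[3] P. G. Constantine, E. Dow, Q. Wang, Active subspace methods in theory and practice: applications to kriging surfaces, SIAM J. Sci. Comput. 36 (2014) A1500–A1524.

[4] J. M. Hokanson, P. G. Constantine, Data-driven polynomial ridge approximation using variable projection, SIAM J. Sci. Comput. 40 (2018) A1566–A1589.

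[5] O. Zahm, P. G. Constantine, C. Prieur, Y. M. Marzouk, Gradient-based dimension reduction of multivariate vector-valued functions, SIAM J. Sci. Comput. 42 (2020) A534–A558.

[6] C. Schwab, J. Westermann, J. Zech, Operator surrogates, arXiv:2610.18210 (2026).

[7] W. Ji, J. Wang, O. Zahm, Y. M. Marzouk, B. Yang, Z. Ren, C. K. Law, Shared low-dimensional subspaces for propagating kinetic uncertainty to multiple outputs, Combust. Flame 190 (2018) 146–157.

[8] A. Pasco, A. Nouy, Gradient-based collective and structured nonlinear dimension reduction with quadratic surrogates, arXiv:2602.01143 (2026).

[9] J. Fan, Q. Yao, Z. Cai, Adaptive varying-coefficient linear models, J. R. Stat. Soc. B 65 (2003) 57–80.

[10] H. Flanders, On spaces of linear transformations with bounded rank, J. London Math. Soc. 37 (1962) 10–16.

[11] G. Pisier, É. Ricard, The non-commutative Khintchine inequalities for $0<p<1$, J. Inst. Math. Jussieu 16 (2017) 1103–1123.

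[12] L. Gurvits, Classical complexity and quantum entanglement, J. Comput. System Sci. 69 (2004) 448–484.

[13] J. W. Helton, R. Rashidi Far, R. Speicher, Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints, Int. Math. Res. Not. (2007) rnm086.

[14] J. Hoffmann, T. Mai, R. Speicher, Computing the noncommutative inner rank by means of operator-valued free probability theory, arXiv:2308.03667.

[15] S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.

[16] V. Coffman, J. Kundu, W. K. Wootters, Distributed entanglement, Phys. Rev. A 61 (2000) 052306.

[17] M. Bachmayr, A. Cohen, R. DeVore, G. Migliorati, Sparse polynomial approximation of parametric elliptic PDEs. Part II: lognormal coefficients, ESAIM Math. Model. Numer. Anal. 51 (2017) 341–363.

[18] S. Kakutani, A generalization of Brouwer's fixed point theorem, Duke Math. J. 8 (1941) 457–459.
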